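\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{\huge A Short Finite-Time Analysis of Q-Learning\\ with Deep ReLU Networks}
\author{Claude}
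\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Xu and Gu states that projected Q-learning with a deep ReLU network of width $m$, run for $T$ steps on one Markovian trajectory, approaches the fixed point of the linearized projected Bellman operator at the rate $\tilde O(T^{-1/2}+m^{-1/6})$. Its proof imports three theorems on overparameterized networks and applies them uniformly over all inputs. We give a short proof that examines the network at a single input and imports only textbook facts. The resulting bound is slightly sharper, and the required width does not depend on the input dimension. We also show that the accompanying bound on the distance to the optimal action-value function needs a correction, and we prove a corrected form.
\end{abstract}

\section{Introduction}
Q-learning \citep{watkins} with a deep network as the approximator \citep{mnih} is a standard method of reinforcement learning with few guarantees. The basic finite-time result for deep ReLU networks and Markovian data is Theorem 5.4 of \citet{xugu}. It bounds the average squared distance between the linearized iterates and a projected Bellman fixed point by $\tilde O(T^{-1/2}+m^{-1/6})$.

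Most of the difficulty of that theorem lies in the results it cites: a gradient bound, a gradient perturbation bound and a linearization bound for deep ReLU networks \citep{als,caogu19,caogu20}. These are invoked for all inputs on the sphere at once, which covers both an arbitrarily long trajectory and a greedy action that depends on the weights. The analyses we know that have an easier network part treat a different problem, with two layers or with a smooth activation.

In this paper we avoid uniformity over inputs. The trajectory is independent of the initialization, so we can run the whole convergence argument for a fixed initialization and take moments over the initialization at the end. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove the theorem of Xu and Gu from two lemmas, both proved here in full. State and action spaces are arbitrary and the constants do not depend on the depth. The condition on the width is weaker than theirs, and two factors of $\log T$ disappear.
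\item The first lemma concerns the network at one input. In place of a layer-by-layer perturbation analysis of backpropagation, we count ranks: switching a few gates changes the Jacobian by a matrix of low rank, on which the Gaussian output layer has little weight. The second lemma shows that, under the regularity assumption of the theorem, the maximum over actions costs only a constant. No covering of the input space is needed.
\item Xu and Gu deduce a bound on the distance to $Q^*$ (their Theorem 5.6) by using a contraction property that can fail. We give a counterexample to that bound, recover it when the property holds, and prove a version that does not need the property.
\end{itemize}
Table \ref{tab} compares the closest analyses.

\begin{table}[t]
\caption{Where finite-time analyses of neural TD and Q-learning obtain their network estimates.}
\label{tab}
\begin{center}\small
\begin{tabular}{lccl}
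\toprule
 & Depth & Activation & Network estimates\\
\midrule
\citet{cai} & two & ReLU & proved directly\\
\citet{xugu} & any & ReLU & \citet{als,caogu19,caogu20}\\
\citet{tian} & any & smooth & \citet{liu}\\
\citet{ke} & any & smooth & \citet{liu}\\
This paper & any & ReLU & proved directly, at one input\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\noindent\textbf{Notation} The symbol $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a scalar, vector or matrix $Y$ that depends on the random initialization, $\|Y\|_{L^p}=(\EE\|Y\|^p)^{1/p}$, with the expectation over the initialization only. We fix once and for all the constant $C_0>0$ in the projection radius. Other constants $c,C,C_1,\ldots$ are positive and depend on $C_0$ alone, and $a\lesssim b$ means $a\le Cb$. Maxima over actions are assumed to be attained and measurable.

\section{Related Work}
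We discuss only the work that our proof uses or that treats nearly the same statement.

\noindent\textbf{Linear function approximation} The regularity assumption and the monotonicity that it yields go back to \citet{melo}. \citet{chen} noticed that for features of full dimension it limits the number of actions, and Lemma \ref{lem:greedy} is a counterpart for ReLU networks. Our treatment of Markovian noise follows \citet{bhandari}. We pair each iterate with a later sample, as \citet{duchi} do, and bound the bias by second moments, as in the covariance inequality of \citet{ibragimov}. \citet{mitra} gives a short analysis of linear TD learning without projection.

\noindent\textbf{Neural function approximation} \citet{cai} introduced the approximate stationary point used below. For two layers they already averaged the linearization error over the input and the initialization. \citet{cayci} also study two layers, and \citet{sun} treat adaptive TD learning with deep ReLU networks. \citet{tian} and \citet{ke} allow a larger radius and obtain a better dependence on $m$ for smooth activations, which excludes ReLU.

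\noindent\textbf{Random ReLU networks} Lemma \ref{lem:net}(b) is a moment version, at a small radius, of Theorem 5(a) of \citet{als}; see also \citet{zou} and, for recent refinements, \citet{zhou}. From \citet{als} we borrow the use of nets on blocks of coordinates, the counting of switched gates and the diagonal difference quotients of ReLU. The sign symmetry that turns gates into fair coins appears in \citet[Proposition 2]{hanin}. We have not seen the rank argument or Lemma \ref{lem:greedy} elsewhere.

\section{Preliminaries}
Consider a Markov decision process with states $\cS$, actions $\cA$, transition kernel $\cP$, reward $r:\cS\times\cA\to[-1,1]$ and discount $\gamma\in(0,1)$. The optimal action-value function $Q^*$ is the bounded fixed point of
\[
\cT Q(s,a)=r(s,a)+\gamma\,\EE_{s'\sim\cP(\cdot|s,a)}\max_{b\in\cA}Q(s',b).
\]
Actions are drawn from a fixed learning policy $\pi$, and $P$ denotes the resulting kernel on $\cS$. The initial distribution $\mu$ is invariant for $P$. This is also the setting of \citet{xugu}, whose proof uses it when it takes every sampled linearized gradient to be unbiased at a fixed parameter. All transitions $o_t=(s_t,a_t,s_{t+1})$ then have the same law $\nu$. We write $o=(s,a,s')$ for a generic transition, $\EE_\nu$ for the average over $o\sim\nu$, and $\|Q\|_\nu^2=\EE_\nu Q(s,a)^2$. Under $\nu$, both $s$ and $s'$ have law $\mu$.

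\section{The Neural Q-Learning Algorithm}
Let $L\ge2$ and $\sigma(z)=\max\{z,0\}$. The network with weights $\theta=(W_1,\ldots,W_L)$ is
\[
f(\theta;x)=\sqrt m\,W_L\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots),
\]
where $W_1$ is $m\times d$, $W_L$ is $1\times m$ and the other matrices are $m\times m$. We regard $\theta$ as one long vector, and $\nabla f$ is the gradient in $\theta$ computed by backpropagation with $\sigma'(0)=0$. A pair $(s,a)$ enters the network through a feature vector $\phi(s,a)\in\RR^d$ of norm at most $1$, and $f(\theta)$ denotes the function $(s,a)\mapsto f(\theta;\phi(s,a))$.

The entries of $\theta_0=(W_1^{(0)},\ldots,W_L^{(0)})$ are independent $N(0,1/m)$ variables, independent of the trajectory. The iterates are confined to
\[
\Theta=\big\{\theta:\|W_l-W_l^{(0)}\|_F\le\omega\text{ for all }l\big\},\qquad \omega=C_0m^{-1/2}L^{-9/4},
\]
a convex set of diameter $2\sqrt L\,\omega\lesssim m^{-1/2}$. The temporal difference error and the semi-gradient are
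\[
\Delta(\theta,o)=f(\theta;\phi(s,a))-r(s,a)-\gamma\max_{b}f(\theta;\phi(s',b)),\qquad
g(\theta,o)=\Delta(\theta,o)\nabla f(\theta;\phi(s,a)).
\]
With step size $\eta$ and Euclidean projection $\Pi_\Theta$, the algorithm is
\begin{equation}\label{eq:alg}
\theta_{t+1}=\Pi_\Theta(\theta_t-\eta g_t),\qquad g_t=g(\theta_t,o_t),\qquad t=0,1,\ldots
\end{equation}

\section{Convergence Analysis of Neural Q-Learning}
The definition, assumptions and theorems of this section carry the same numbers as their counterparts in \citet{xugu}.

\subsection{Approximate Stationary Point}
Let $\hat f(\theta;x)=f(\theta_0;x)+\la\nabla f(\theta_0;x),\theta-\theta_0\ra$ and $\cF=\{\hat f(\theta):\theta\in\Theta\}$. Define $\hat\Delta$ like $\Delta$, with $\hat f$ in place of $f$.

\begin{definition}[\citealp{cai}]\label{def:stat}
An approximate stationary point is a $\theta^*\in\Theta$ such that
\[
\EE_\nu\big[\hat\Delta(\theta^*,o)\la\nabla f(\theta_0;\phi(s,a)),\theta-\theta^*\ra\big]\ge0\qquad\text{for all }\theta\in\Theta.
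\]
\end{definition}
One exists by Brouwer's theorem, applied to $\theta\mapsto\Pi_\Theta\big(\theta-\EE_\nu[\hat\Delta(\theta,o)\nabla f(\theta_0;\phi(s,a))]\big)$. The defining inequality says that $\hat f(\theta^*)=\Pi_\cF\cT\hat f(\theta^*)$, where $\Pi_\cF$ is the projection onto the convex set $\cF$ in the norm $\|\cdot\|_\nu$.

\subsection{The Main Theory}
\begin{assumption}\label{as:mix}
There are $\lambda>0$ and $\rho\in(0,1)$ with $d_{TV}(P^t(s,\cdot),\mu)\le\lambda\rho^t$ for all $s\in\cS$ and $t\ge0$.
\end{assumption}

\begin{assumption}\label{as:reg}
There is $\alpha>1$ such that, for every weight vector $\vartheta$ and every direction $v$, the function $u(s,a)=\la\nabla f(\vartheta;\phi(s,a)),v\ra$ satisfies
\[
\alpha\gamma^2\,\EE_{s\sim\mu}\max_b u(s,b)^2\le\|u\|_\nu^2 .
\]
\end{assumption}
In the notation of Xu and Gu this reads $v^\top(\Sigma_\pi-\alpha\gamma^2\Sigma_\pi^*(v))v\ge0$. They assume that this matrix is positive definite for all $v$ and all initial weights, so our assumption is weaker. The weakening is necessary: $\la\nabla_{W_l}f,W_l\ra=f$ for every $l$, so the direction $(W_1,-W_2,0,\ldots,0)$ gives $u=0$ and strict definiteness never holds. Assumption \ref{as:reg} does hold, for example, if $\pi(a|s)\ge\alpha\gamma^2$ for all $s$ and $a$.

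Put $\beta=1-\alpha^{-1/2}$ and $\tau^*=\min\{t\ge1:\lambda\rho^t\le\eta\}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:mix} and \ref{as:reg} hold. Let $\delta\in(0,1)$, $\eta=1/(2\beta m\sqrt T)$ and $m\ge\max\{L^2,C_1\log^3(e/\delta)\}$. With probability at least $1-\delta$ over $\theta_0$,
\[
\frac1T\sum_{t=0}^{T-1}\EE\big[\|\hat f(\theta_t)-\hat f(\theta^*)\|_\nu^2\,\big|\,\theta_0\big]\le C_2\,\cE,
\qquad
\cE=\frac{\tau^*\log(e/\delta)}{\beta^2\sqrt T}+\frac{\sqrt{\log m\,\log(e/\delta)}}{\beta m^{1/6}}.
\]
\end{theorem}

\begin{remark}
Xu and Gu assume $m\ge C\max\{dL^2\log(m/\delta),\,\omega^{-4/3}L^{-8/3}\log(m/(\omega\delta))\}$. They allow a failure probability larger than $2\delta$, so only $\delta<1/2$ matters, and their bound is
\[
\frac1{\sqrt T}+\frac{C\tau^*\log(T/\delta)\log T}{\beta^2\sqrt T}+\frac{C\sqrt{\log m\,\log(T/\delta)}}{\beta m^{1/6}}.
\]
We read it with $T\ge2$ and $\tau^*\ge1$, so that the middle term is present. Since $\omega^{-4/3}L^{-8/3}=C_0^{-4/3}m^{2/3}L^{1/3}$, their width condition implies ours, and Theorem \ref{thm:main} implies their bound. The step size is the one used in their proof. Their statement prints $T$ in place of $\sqrt T$, which must be a misprint (Appendix \ref{app:example}).
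\end{remark}

The next theorem passes from the linearization to the network, and from $\hat f(\theta^*)$ to $Q^*$.

\begin{theorem}\label{thm:opt}
In the setting of Theorem \ref{thm:main}, let also $m\ge L^7$. With probability at least $1-\delta$ over $\theta_0$,
\begin{equation}\label{eq:opt}
\frac1T\sum_{t=0}^{T-1}\EE\big[\|f(\theta_t)-Q^*\|_\nu^2\,\big|\,\theta_0\big]\le3\|\hat f(\theta^*)-Q^*\|_\nu^2+C_3\,\cE .
\end{equation}
If $\bar Q\in\cF$ is closest to $Q^*$ in $\|\cdot\|_\nu$, then
\begin{equation}\label{eq:approx}
\|\hat f(\theta^*)-Q^*\|_\nu\le\|\bar Q-Q^*\|_\nu+\beta^{-1}\|\cT\bar Q-\cT Q^*\|_\nu .
\end{equation}
If moreover $\Pi_\cF\cT$ is a $\gamma$-contraction in $\|\cdot\|_\nu$, then $\|\hat f(\theta^*)-Q^*\|_\nu\le\|\bar Q-Q^*\|_\nu/(1-\gamma)$.
\end{theorem}

\begin{remark}
The last case gives the bound in Theorem 5.6 of Xu and Gu, whose proof takes the contraction for granted. Appendix \ref{app:example} shows that under Assumptions \ref{as:mix} and \ref{as:reg} alone that bound is false. The condition $m\ge L^7$ is absent from their statement, but their proof needs more: their Lemma 6.1 requires $\omega\lesssim L^{-6}(\log m)^{-3}$, that is, $m\gtrsim L^{15/2}\log^6m$.
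\end{remark}

\section{Proof of the Main Results}
We measure the network at an input $x$ by $|f(\theta_0;x)|$ and
\[
\psi(x)=m^{-1/2}\|\nabla f(\theta_0;x)\|,\qquad
\eps(x)=m^{-1/2}\sup_{\theta\in\Theta}\|\nabla f(\theta;x)-\nabla f(\theta_0;x)\|.
\]
Call a nonnegative function $X$ of $\theta_0$ and $x$ \emph{homogeneous} if $X(cx)=cX(x)$ for $c\ge0$. The three functions above are homogeneous. For such an $X$ put
\[
X^+(o)=X(\phi(s,a))+\gamma\sup_bX(\phi(s',b)).
\]
We use two lemmas, which are proved in Appendix \ref{app:lemmas}. The first bounds moments at one input.

\begin{lemma}\label{lem:net}
Let $\|x\|=1$, $m\ge\max\{L^2,C\}$ and $2\le p\le m^{1/3}$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|f(\theta_0;x)\|_{L^p}\lesssim\sqrt p$ and $\|\psi(x)\|_{L^p}\lesssim L^{3/2}2^{-L/2}$.
\item If $m\ge L^7$, then $\|\eps(x)\|_{L^p}\lesssim m^{-1/6}\sqrt{\log m}$.
\end{enumerate}
\end{lemma}
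The factor $2^{-L/2}$ comes from the variance $1/m$ of the initialization, and it is what makes all constants independent of the depth. The second lemma carries such bounds through the maximum over actions.

\begin{lemma}\label{lem:greedy}
Let Assumption \ref{as:reg} hold and $m\ge3$. There is a nonrandom $N:\cS\to[1,\infty]$ with $\EE_{s\sim\mu}N(s)^2\le6$ such that, for every homogeneous $X$, every $p\ge2$ and $\nu$-almost every $o$,
\[
\|X^+(o)\|_{L^p}\le N(s')\sup_{\|x\|=1}\|X(x)\|_{L^p}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Until the last step $\theta_0$ is fixed and arbitrary, and $\EE$ averages over the trajectory.

\smallskip\noindent\textbf{Pointwise bounds.} Write $x=\phi(s,a)$ and define
\[
H(\theta,o)=\hat\Delta(\theta,o)\la\nabla f(\theta_0;x),\theta-\theta^*\ra .
\]
With $G=\psi+\eps$ and $V=|f(\theta_0;\cdot)|+G$, put
\[
B(o)=1+V^+(o),\qquad M(o)=G(x)B(o),\qquad Z(o)=\eps(x)B(o)+G(x)\eps^+(o).
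\]
Along a segment in $\Theta$ every preactivation is piecewise polynomial, so the chain rule holds off a finite set. Integrating along the segment from $\theta_0$ to $\theta$, which has length $\lesssim m^{-1/2}$, gives $|f-\hat f|\lesssim\eps$ and $|f|+|\hat f|\lesssim V$ at every input. Hence $|\Delta-\hat\Delta|\lesssim\eps^+$ and $|\Delta|+|\hat\Delta|\lesssim B$ on $\Theta$. Also $\hat\Delta$ is $\sqrt mB$-Lipschitz in $\theta$, and $\|\nabla f\|\le\sqrt mG$. Therefore, for $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:point}
\begin{aligned}
\|g(\theta,o)\|&\lesssim\sqrt m\,M(o), &\qquad |H(\theta,o)-H(\theta',o)|&\lesssim\sqrt m\,M(o)\|\theta-\theta'\|,\\
|H(\theta,o)|&\lesssim M(o), & |H(\theta,o)-\la g(\theta,o),\theta-\theta^*\ra|&\lesssim Z(o).
\end{aligned}
\end{equation}

\smallskip\noindent\textbf{The recursion.} Let $\tau=2\tau^*$, and let \eqref{eq:alg} run for $T+\tau$ steps. We chain four inequalities.

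First, let $u=\hat f(\theta)-\hat f(\theta^*)$. Definition \ref{def:stat}, Cauchy--Schwarz and Assumption \ref{as:reg} give
\begin{equation}\label{eq:one}
\begin{aligned}
\EE_\nu H(\theta,o)&\ge\EE_\nu\big[(\hat\Delta(\theta,o)-\hat\Delta(\theta^*,o))\,u(s,a)\big]\\
&\ge\|u\|_\nu^2-\gamma\,\EE_\nu\big[|u(s,a)|\max_b|u(s',b)|\big]\ge\beta\|u\|_\nu^2 .
\end{aligned}
\end{equation}

Second, let $\nu_t$ be the law of $o_{t+\tau}$ given the trajectory up to $s_t$, which determines $\theta_t$. As operators on bounded functions, $P^\tau-\mu=(P^{\tau^*}-\mu)^2$, so the measure $|\nu_t-\nu|$ has mass at most $(2\eta)^2$. Moreover $\EE|\nu_t-\nu|\le\EE\nu_t+\nu=2\nu$. By \eqref{eq:point} and Cauchy--Schwarz,
\begin{equation}\label{eq:two}
\EE\big[\EE_\nu H(\theta_t,o)-H(\theta_t,o_{t+\tau})\big]\lesssim\EE\int M\,d|\nu_t-\nu|\lesssim\eta\sqrt{\EE_\nu M^2}.
\end{equation}

Third, $\|\theta_{t+\tau}-\theta_t\|\lesssim\eta\sqrt m\sum_{i=t}^{t+\tau-1}M(o_i)$ and $\EE[M(o_i)M(o_{t+\tau})]\le\EE_\nu M^2$. So \eqref{eq:point} gives
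\begin{equation}\label{eq:three}
\EE\big[H(\theta_t,o_{t+\tau})-\la g_{t+\tau},\theta_{t+\tau}-\theta^*\ra\big]\lesssim m\eta\tau\,\EE_\nu M^2+\EE_\nu Z.
\end{equation}

Fourth, $2\eta\la g_t,\theta_t-\theta^*\ra\le\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2+\eta^2\|g_t\|^2$, because $\Pi_\Theta$ is nonexpansive. Telescoping gives
\begin{equation}\label{eq:four}
\frac1T\sum_{t=0}^{T-1}\EE\la g_{t+\tau},\theta_{t+\tau}-\theta^*\ra\lesssim\frac1{m\eta T}+m\eta\,\EE_\nu M^2 .
\end{equation}
Combining \eqref{eq:one}--\eqref{eq:four} with $m\eta=1/(2\beta\sqrt T)$, we obtain for every $\theta_0$
\begin{equation}\label{eq:master}
\frac1T\sum_{t=0}^{T-1}\EE\|\hat f(\theta_t)-\hat f(\theta^*)\|_\nu^2\lesssim\frac{\tau^*(1+\EE_\nu M^2)}{\beta^2\sqrt T}+\frac{\EE_\nu Z}{\beta}.
\end{equation}

\smallskip\noindent\textbf{Moments over the initialization.} Let $p=\log(e/\delta)$, so that $4p\le m^{1/3}$ when $C_1\ge64$. A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}=\delta/e$. It thus suffices to bound the left side of \eqref{eq:master} by a variable of $L^p$ norm $\lesssim\cE$. Since $\nu$ does not depend on $\theta_0$, Minkowski's inequality gives $\|\EE_\nu Y\|_{L^p}\le\EE_\nu\|Y\|_{L^p}$ for any $Y$.

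If $m\ge L^7$, Lemmas \ref{lem:net} and \ref{lem:greedy} give
\[
\|G(x)\|_{L^{4p}}\lesssim1,\qquad\|B(o)\|_{L^{4p}}\lesssim\sqrt p\,N(s'),\qquad\|\eps^+(o)\|_{L^{4p}}\lesssim N(s')\,m^{-1/6}\sqrt{\log m}.
\]
With Lemma \ref{lem:net}(b) and H\"older's inequality, $\|\EE_\nu M^2\|_{L^p}\lesssim p$ and $\|\EE_\nu Z\|_{L^p}\lesssim m^{-1/6}\sqrt{p\log m}$. So the right side of \eqref{eq:master} has $L^p$ norm $\lesssim\cE$.

If $m<L^7$, the whole class $\cF$ is small. The left side of \eqref{eq:master} is $\lesssim\EE_\nu\psi(x)^2$, and by Lemma \ref{lem:net}(a) this has $L^p$ norm $\lesssim L^32^{-L}\lesssim L^{-7/6}\le m^{-1/6}\lesssim\cE$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}
\begin{proof}
We have $\sup_\Theta\|f(\theta)-\hat f(\theta)\|_\nu^2\lesssim\EE_\nu\eps(x)^2$. By Lemma \ref{lem:net}(b), the right side has $L^p$ norm $\lesssim m^{-1/3}\log m\lesssim\cE$. It is therefore $\lesssim\cE$ outside a second event of probability at most $\delta/e$. Splitting $f(\theta_t)-Q^*$ at $\hat f(\theta_t)$ and $\hat f(\theta^*)$ now gives \eqref{eq:opt}.

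Write $\hat Q=\hat f(\theta^*)$, so that $\hat Q=\Pi_\cF\cT\hat Q$ and $\bar Q=\Pi_\cF\cT Q^*$. Jensen's inequality and Assumption \ref{as:reg} give $\|\cT\hat Q-\cT\bar Q\|_\nu\le(1-\beta)\|\hat Q-\bar Q\|_\nu$. Hence
\[
\|\hat Q-\bar Q\|_\nu\le\|\cT\hat Q-\cT Q^*\|_\nu\le(1-\beta)\|\hat Q-\bar Q\|_\nu+\|\cT\bar Q-\cT Q^*\|_\nu,
\]
which yields \eqref{eq:approx}. If $\Pi_\cF\cT$ is a $\gamma$-contraction, then $\|\hat Q-\bar Q\|_\nu\le\gamma\|\hat Q-Q^*\|_\nu$, and the triangle inequality gives the last claim.
\end{proof}

\section{Conclusions}
The finite-time guarantee for neural Q-learning follows from inequality \eqref{eq:master}, which holds for every initialization, and from moment bounds for the network at one input. Uniform linearization theory is not needed, and the input dimension plays no role. The proof of Lemma \ref{lem:greedy} also shows how strong the regularity assumption is: for unit features it allows, on average, at most $\gamma^{-2}$ pairwise nonparallel action features per state. A guarantee under a substantially weaker assumption would be a natural next step.

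\appendix
\section{Proof of Supporting Lemmas}\label{app:lemmas}
Besides the Chernoff and Bernstein inequalities, we use two textbook facts.
\begin{itemize}[leftmargin=*]
\item If $X$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\EE e^{t(X-\EE X)}\le e^{t^2\ell^2/2}$ for all $t$. Hence $X\le\EE X+t\ell$ with probability at least $1-e^{-t^2/2}$, for $t>0$ \citep[Theorems 5.5 and 5.6]{blm}.
\item The unit sphere of $\RR^q$ contains a set $\mathcal N$ of at most $5^q$ points such that $\|J\|\le2\max_{y\in\mathcal N}\|Jy\|$ for every matrix $J$ with $q$ columns \citep[Corollary 4.2.13 and Lemma 4.4.1]{vershynin}.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:net}}
\begin{proof}
The first layer acts only through $W_1x$, and its block of the gradient is a vector times $x^\top$. Replacing $W_1$ by the column $W_1x$, we may assume $d=1$ and $x=1$. In this proof $W_l$ denotes the initial weights. Put $\kappa=2^{-1/2}$ and
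\[
z_0=1,\qquad z_l=W_l\sigma(z_{l-1}),\qquad D_l=\operatorname{diag}(\mathbf 1\{z_l>0\}).
\]
The diagonal entries of $D_1,\ldots,D_{L-1}$ are the \emph{gates}. For diagonal matrices $A=(A_0,\ldots,A_{L-1})$ with $A_0=1$, and $0\le i\le j\le L$, let
\[
J_{j,i}[A]=W_jA_{j-1}W_{j-1}\cdots W_{i+1}A_i,\qquad J_{i,i}[A]=I .
\]
Then
\begin{equation}\label{eq:grad}
z_l=J_{l,0}[D],\qquad m^{-1/2}\nabla_{W_l}f(\theta_0;x)=J_{L,l}[D]^\top\sigma(z_{l-1})^\top .
\end{equation}
For a list $S=(S_1,\ldots,S_{L-1})$ of subsets of $\{1,\ldots,m\}$, let $D^S$ be $D$ with the gates in $S$ switched.

\smallskip\noindent\textbf{Step 1: moments of products.} Fix $S$ with all $|S_l|\le m/2$, and let $q=\lceil m/L\rceil$. For $l<L$, condition on $W_1,\ldots,W_{l-1}$, let $y$ be a unit vector determined by them, and put $X=\|D_l^SW_ly\|$.

If $\sigma(z_{l-1})\ne0$, negating a row of $W_l$ almost surely switches its gate and preserves the absolute values of the entries of $W_ly$. The gates are thus fair coins independent of these absolute values, and $X$ has the law of $\|\sigma(\xi)\|/\sqrt m$ with $\xi\sim N(0,I_m)$. If $\sigma(z_{l-1})=0$, then $D_l=0$ and $X$ has the law of $\|\xi_{S_l}\|/\sqrt m$. Both are $m^{-1/2}$-Lipschitz functions of $\xi$ with mean at most $\kappa$, so
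\[
\EE(X/\kappa)^q\le\EE e^{q(X/\kappa-1)}\le e^{q^2/m}.
\]
In the same way $\EE\|W_ly\|^q\le e^{q^2/m}$ for every $l\le L$. Since $qL\le2m$, conditioning layer by layer gives $\|J_{j,i}[D^S]y\|_{L^q}\lesssim\kappa^{j-i}$ for each fixed unit vector $y$.

Split the columns of $J_{j,i}[D^S]$ into at most $L$ blocks of at most $q$ columns. A maximum over $5^q$ points costs a factor $5$ in $L^q$, so each block has $L^q$ norm $\lesssim\kappa^{j-i}$. The squared norm of a matrix is at most the sum of the squared norms of its blocks. Hence
\begin{equation}\label{eq:prod}
\|J_{j,i}[D^S]\|_{L^q}\lesssim\sqrt L\,\kappa^{j-i},\qquad\|z_l\|_{L^q}\lesssim\kappa^l .
\end{equation}
We have $2p\le\sqrt m\le q$. The bound on $\psi$ in (a) follows from \eqref{eq:grad}, \eqref{eq:prod} and Cauchy--Schwarz. The bound on $f(\theta_0;x)$ follows because, given $z_{L-1}$, it has law $N(0,\|\sigma(z_{L-1})\|^2)$.

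\smallskip\noindent\textbf{Step 2: a good event.} From now on $m\ge L^7$. Let $k=\lceil\Lambda m^{2/3}\rceil$. The constant $\Lambda\ge1$ is chosen in Step 3, until which no implied constant depends on it, and $m$ is large in terms of $\Lambda$. We claim that, outside an event of probability $e^{-cm^{2/3}}$, the following hold for all $S$ with $\max_l|S_l|\le k$, all $i\le j$ and all $1\le l<L$:
\begin{enumerate}[label=(\roman*)]
\item $\|J_{j,i}[D^S]\|\le K\kappa^{j-i}$, where $K=C\sqrt L\ge1$;
\item $\|J_{L,l}[D^S]-J_{L,l}[D]\|\lesssim K\kappa^{L-l}\sqrt{kL\log m/m}$;
\item at most $k/2$ entries of $z_l$ have absolute value at most $\kappa^lk/(8m^{3/2})$.
\end{enumerate}
There are at most $(m+1)^{kL}$ lists $S$. This number is $e^{o(q)}$, because $kL\le2\Lambda m^{17/21}$ and $q\ge m^{18/21}$. By \eqref{eq:prod} and Markov's inequality, each instance of (i) fails with probability at most $e^{-q}$, so a union bound applies.

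The difference in (ii) equals $W_LR$, where $R=D^S_{L-1}J_{L-1,l}[D^S]-D_{L-1}J_{L-1,l}[D]$ is independent of $W_L$. Switching one gate changes a product by a matrix of rank at most one, so $R$ has rank at most $kL$. By Gaussian concentration, the projection of $W_L^\top$ onto the column space of $R$ has norm $\lesssim\sqrt{kL\log m/m}$, except with probability $(m+1)^{-2kL}$. On (i) we have $\|R\|\le2K\kappa^{L-1-l}$, and a union bound gives (ii).

For (iii), write $z_l=\|\sigma(z_{l-1})\|\,\xi_l/\sqrt m$ with $\xi_l\sim N(0,I_m)$. By Bernstein's inequality, $\|\sigma(\xi_l)\|^2\ge(1-1/L)m/2$ except with probability $e^{-cm/L^2}$. When this holds in all layers, $\|\sigma(z_{l-1})\|\ge\kappa^l/2$. The number of entries of $\xi_l$ of absolute value at most $k/(4m)$ is binomial with mean at most $k/4$, so it exceeds $k/2$ with probability at most $e^{-k/12}$. This proves the claim.

\smallskip\noindent\textbf{Step 3: few gates switch.} Work on the good event. Take any $\theta\in\Theta$, with weights $W_l'=W_l+U_l$, and mark its quantities by primes. Call $A$ \emph{admissible} if each $A_l$ has entries in $[0,1]$ and differs from $D_l$ in at most $k$ places. Then $J_{j,i}[A]$ is a convex combination of matrices $J_{j,i}[D^S]$, so it obeys (i).

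Expand $J'_{j,i}[A]$ in the $U_l$, and put $n=j-i$. A term with $h$ factors $U_l$ contains at most $h+1$ unperturbed products, so its norm is at most $K^{h+1}\omega^h\kappa^{n-h}$. Since $LK^2\omega\lesssim m^{-1/2}$,
\begin{equation}\label{eq:pert}
\|J'_{j,i}[A]-J_{j,i}[A]\|\le K\big((\kappa+K\omega)^n-\kappa^n\big)\lesssim\kappa^nm^{-1/2},
\qquad\|J'_{j,i}[A]\|\lesssim K\kappa^n .
\end{equation}

We show by induction on $l<L$ that $D'_l$ differs from $D_l$ in at most $k$ places. Suppose this holds for all $i<l$. Then $\sigma(z_i')-\sigma(z_i)=A_i(z_i'-z_i)$ for an admissible $A$: take the difference quotient of $\sigma$ at the switched gates and the entry of $D_i$ elsewhere. Unrolling $z_i'-z_i=W_i'A_{i-1}(z'_{i-1}-z_{i-1})+U_i\sigma(z_{i-1})$ gives
\begin{equation}\label{eq:forward}
\|z_l'-z_l\|=\Big\|\sum_{i=1}^lJ'_{l,i}[A]\,U_i\,\sigma(z_{i-1})\Big\|\le CLK^2\omega\kappa^l\le C_4\kappa^lm^{-1/2}.
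\end{equation}
A gate switches only if its entry of $z_l$ moves by at least its absolute value. If more than $k$ gates switched in layer $l$, (iii) would give
\[
\|z_l'-z_l\|\ge\sqrt{k/2}\cdot\frac{\kappa^lk}{8m^{3/2}}\ge\frac{\Lambda^{3/2}}{12}\,\kappa^lm^{-1/2}.
\]
Fix $\Lambda$ with $\Lambda^{3/2}>12C_4$. Then this contradicts \eqref{eq:forward}, which completes the induction.

\smallskip\noindent\textbf{Step 4: conclusion.} On the good event $D'=D^S$ for one of the lists in Step 2. By \eqref{eq:pert} and (ii),
\[
\|J'_{L,l}[D']-J_{L,l}[D]\|\lesssim L\kappa^{L-l}m^{-1/6}\sqrt{\log m}.
\]
The $l$-th block in \eqref{eq:grad} therefore changes, in Frobenius norm, by at most
\[
\|J'_{L,l}[D']-J_{L,l}[D]\|\,\|z_{l-1}\|+\|J'_{L,l}[D']\|\,\|z'_{l-1}-z_{l-1}\|\lesssim L^{3/2}\kappa^Lm^{-1/6}\sqrt{\log m}.
\]
Summing over $l$ and using $L^{5/2}\kappa^L\lesssim1$ gives $\eps(x)\lesssim m^{-1/6}\sqrt{\log m}$.

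Off the good event we use $\eps(x)\le2L\prod_l(1+\|W_l\|_F)$, which holds since $\omega\le1$. By independence its $L^{2p}$ norm is at most $(C\sqrt m)^L$. By Cauchy--Schwarz, the bad event contributes at most $(C\sqrt m)^Le^{-cm^{2/3}/(2p)}$ to $\|\eps(x)\|_{L^p}$. This is $\lesssim m^{-1/6}$, because $L\le m^{1/7}$ and $p\le m^{1/3}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:greedy}}
\begin{proof}
We test Assumption \ref{as:reg} on a function supported in a thin random wedge. Let $\xi,\zeta$ be independent $N(0,I_d)$ vectors, let $t\in(0,1]$, and put
\[
h_t(x)=\sigma(\la\xi+t\zeta,x\ra)+\sigma(\la\xi-t\zeta,x\ra)-2\sigma(\la\xi,x\ra)=\sigma\big(t|\la\zeta,x\ra|-|\la\xi,x\ra|\big).
\]
This function uses three first-layer neurons and is nonnegative, so further ReLU layers can pass it on unchanged. Thus $h_t=f(\vartheta;\cdot)$ for some $\vartheta=(W_1,\ldots,W_L)$, and $f(\vartheta;\cdot)=\la\nabla f(\vartheta;\cdot),(0,\ldots,0,W_L)\ra$. So Assumption \ref{as:reg} applies to $h_t$.

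By rotation invariance, $\EE_{\xi,\zeta}h_t(x)^2=c_t\|x\|^2$, where $c_t\gtrsim t^3$. Define
\[
n(s)=\liminf_{t\to0}\,c_t^{-1}\,\EE_{\xi,\zeta}\max_bh_t(\phi(s,b))^2,
\]
with $t$ running through $1,1/2,1/3,\ldots$. Averaging the assumption over $\xi,\zeta$ and applying Fatou's lemma gives $\gamma^2\,\EE_{s\sim\mu}n(s)\le1$.

If $x$ and $y$ are linearly independent, then $(\la\xi,x\ra,\la\xi,y\ra)$ has a bounded density, so $\EE_{\xi,\zeta}h_t(x)h_t(y)=O(t^4)=o(c_t)$. Nonnegative numbers satisfy $\max_ia_i^2\ge\sum_ia_i^2-\sum_{i<j}a_ia_j$. Hence $\sum_i\|x_i\|^2\le n(s)$ for every finite family of pairwise linearly independent vectors $x_i\in\phi(s,\cA)$.

Suppose $n(s)<\infty$, as is the case for $\mu$-almost every $s$. The nonzero vectors of $\phi(s,\cA)$ then lie on countably many lines $\RR e_i$ with $\|e_i\|=1$. If $\ell_i$ is the supremum of their norms on the $i$-th line, then $\sum_i\ell_i^2\le n(s)$. By homogeneity,
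\[
\sup_bX(\phi(s,b))^2\le\sum_i\ell_i^2\big(X(e_i)^2+X(-e_i)^2\big).
\]
The triangle inequality in $L^{p/2}$ now proves the lemma with $N=1+\gamma\sqrt{2n}$.
\end{proof}

\section{A Counterexample}\label{app:example}
Take one state and two actions with rewards $-1$ and $1$, and let $\pi$ always play the first action. Let $d=1$, $\phi\equiv1$, $L=2$ and $\gamma=1/2$. Both assumptions hold, with $\lambda=1$, $\rho=1/2$ and $\alpha=4$. The values of $Q^*$ at the two actions are $0$ and $2$, so $\|Q^*\|_\nu=0$.

The class $\cF$ consists of the constants in $[f_0-R,f_0+R]$, where $f_0=f(\theta_0;1)$ and $R=\omega\sum_l\|\nabla_{W_l}f(\theta_0;1)\|_F$. As $m\to\infty$, $f_0$ converges in law to $N(0,1/2)$. In probability, $R\to R_0=2^{-7/4}C_0$ and $G(1)\to1$. So the event
\[
|f_0|\le\min\{1,R_0/4\},\qquad R\ge3R_0/4,\qquad G(1)\le2
\]
has probability at least some $c_0>0$ for all large $m$. At a constant $Q$ the temporal difference error is $Q/2+1$, so on this event $\hat f(\theta^*)=\max\{-2,f_0-R\}$. This value is bounded away from both $0$ and $f_0$. Fix $\delta=c_0/10$ and let $m=T\to\infty$.

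\smallskip\noindent\textbf{The approximation term.} On the event above $0\in\cF$, so $\|\Pi_\cF Q^*-Q^*\|_\nu=0$. The bound in Theorem 5.6 of \citet{xugu} would then force $f(\theta_t)\to0$ in averaged mean square, outside an event of probability $3\delta+o(1)$. But the proof of Theorem \ref{thm:opt} shows that $f(\theta_t)-\hat f(\theta^*)\to0$ in the same sense, outside an event of probability $\delta$. These conclusions are incompatible.

\smallskip\noindent\textbf{The step size.} With $\eta=1/(2\beta mT)$, \eqref{eq:point} gives $|\hat f(\theta_t)-f_0|\lesssim t/T$ on the event above. A constant fraction of the iterates then stays at constant distance from $\hat f(\theta^*)$, so the average error does not tend to zero.

\end{document}
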